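\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\Qps}{\mathbb{Q}_{p,s}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\defeq}{\triangleq}
\newcommand{\round}[1]{\left\lceil #1\right\rfloor}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{A Complete Characterization of Universal Quantized Neural Networks under Fixed-Point Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

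\begin{abstract}
Park, Park, and Hwang gave a necessary condition and a sufficient condition for quantized networks to represent all fixed-point functions. The two conditions agree only under extra assumptions on the activation function. We close this gap for every activation function and every fixed-point format in their model. With at least three bits, the networks are universal if and only if the differences of the rounded activation values generate a nonzero lattice of spacing at most one. Whenever they are universal, three layers suffice, in place of the four used before. We show by an example that two layers do not always suffice. We also determine the optimal size. For $d$ inputs with $q$ levels each, the worst-case number of parameters is $(1+O(\log d/d))\,q^d/d$ for $d\ge3$, uniformly over all formats and universal activation functions. For a fixed format, three layers attain the order $q^d/d$ and two layers never do. We obtain the corresponding characterization for binary weights as well.
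\end{abstract}

\section{Introduction}\label{sec:intro}

Universal approximation theorems identify the activation functions with which neural networks can approximate all continuous functions. For continuous activation functions and exact real arithmetic, the answer is complete: two-layer networks are universal precisely when the activation function is not a polynomial \cite{leshno}, and deep networks precisely when it is not affine \cite{kidger}. Quantized networks fall outside these theorems. They store weights and activations as low-precision fixed-point numbers and round after every layer \cite{jacob}.

Several works analyze discrete weights while keeping the operations exact \cite{ding,gonon,gunturk}, and others analyze floating-point operations \cite{float1,float2}. The closest work to ours is that of Park, Park, and Hwang \cite{pph}, who study networks
\begin{equation}\label{eq:network}
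f=\round{\rho_L}\circ\round{\sigma}\circ\round{\rho_{L-1}}\circ\cdots\circ\round{\sigma}\circ\round{\rho_1}
\end{equation}
over the fixed-point numbers $\Qps=\{k/s:k\in\bbZ,\ |k|\le2^p-1\}$. Here the $\rho_l$ are affine maps, $\sigma$ is the activation function, and $\round{\cdot}$ rounds to $\Qps$. They ask when such networks represent every function $\Qps^d\to\Qps$.

Their necessary condition \cite[Theorem~1]{pph} concerns the values of $\round{\sigma}$. Their sufficient condition \cite[Theorem~6]{pph} concerns the differences of these values. It also requires a \emph{shape assumption}: the set on which $\round{\sigma}$ attains its maximum, or the set on which it attains its minimum, must be a proper initial or final segment of $\Qps$ \cite[Condition~1]{pph}. They obtain an equivalence under the shape assumption and a further hypothesis, which holds for instance if $\round{\sigma}$ has a zero. Their networks have four layers and $O(2^{2p+(p+1)d}s^2d)$ parameters. This leaves the following question.
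\begin{center}
\emph{Exactly which quantized networks are universal, and how deep and how large must they be?}
\end{center}

Let $q=|\Qps|$, and let $g$ be the greatest common divisor of the integers $s(\round{\sigma}(x)-\round{\sigma}(y))$ for $x,y\in\Qps$. We prove the following results.
\begin{itemize}
\item For $p\ge2$ and an arbitrary $\sigma:\bbR\to\bbR$, quantized networks are universal if and only if $1\le g\le s$. For $p=1$ the criterion is $g\ge1$ (Corollary~\ref{cor:main}). Thus the shape assumption can be dropped, and the remaining part of the sufficient condition of \cite{pph} is always necessary.
\item Whenever the networks are universal, three layers and $C_p\,q^d/d$ parameters suffice, where $C_p$ depends only on $p$ (Theorem~\ref{thm:suff}).
\item Three layers cannot be replaced by two in this statement, even with unlimited size. For $(p,s)=(2,3)$, a congruence modulo $3$ rules out two layers for a class of universal activation functions that includes the binary step (Theorem~\ref{thm:two}).
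\item With binary weights and $p\ge2$, the criterion is $g=1$, and the minimum depth is exactly three for every universal activation function (Theorem~\ref{thm:binary}).
\item The worst-case number of parameters is asymptotic to $q^d/d$, with leading constant one, uniformly in $p$, $s$, and the universal activation function (Corollary~\ref{cor:size}). This improves the bound of \cite{pph} by a factor of order at least $4^ps^2d^2$ for all $d\ge3$.
\end{itemize}

From \cite{pph} we take the ideas of summing scaled indicator functions, duplicating neurons to obtain large coefficients, and subtracting saturated neurons. A greatest common divisor also appears in their parameter count. Our size bounds adapt classical tools from circuit complexity: Shannon's counting argument \cite{shannon}, and Lupanov's division of a table into strips and of the Boolean cube into spheres \cite{lupanov58,lupanov84}. See \cite{sergeev} for the synthesis of bounded-depth Boolean circuits. The additional work here is to carry out such constructions in few layers when nothing is known about the shape of $\sigma$. Our two-layer obstructions use generating polynomials in the manner of discrete tomography \cite{hajdu}.

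\subsection{Organization}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states the characterization, the optimality of its depth, and the version for binary weights. Section~\ref{sec:disc} treats the number of parameters and compares the results with the floating-point case. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} lists what remains open.

\section{Problem setup and notations}\label{sec:setup}

\subsection{Notations}
We write $\bbN=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. Bold letters denote vectors, and $\bfx_J$ is the restriction of $\bfx$ to the coordinates in $J$. The symbol $\ind{E}$ equals $1$ if the statement $E$ is true and $0$ otherwise. Constants in $O(\cdot)$ are absolute, and those in $O_p(\cdot)$ depend only on $p$. We set $\gcd\{0\}=0$.

\subsection{Fixed-point arithmetic}
We use the model of \cite{pph}. Throughout, $p,s\in\bbN$ and
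\[
M\defeq2^p-1,\qquad X\defeq\{-M,\dots,M\},\qquad q\defeq2M+1,\qquad \Qps\defeq\{k/s:k\in X\}.
\]
As in \cite{pph}, we always assume $s\le M$, so that $\pm1\in\Qps$. For $t\in\bbR$, $\round{t}$ is the element of $\Qps$ nearest to $t$, with ties broken away from zero. Functions are rounded coordinatewise. We put $R(t)\defeq s\round{t/s}$, which rounds $t$ to $X$ by the same rule.

\subsection{Neural networks}
Let $\sigma:\bbR\to\bbR$ be arbitrary. An \emph{$L$-layer $\sigma$ quantized network} is a map $f:\Qps^d\to\Qps$ of the form \eqref{eq:network}, so it has $L-1$ hidden layers. Each coordinate of $\rho_l$ defines a \emph{neuron} of layer $l$. A neuron reads a chosen subset of layer $l-1$, where layer $0$ is the input. It has a weight in $\Qps$ for each connection and a bias in $\frac1s\bbZ$. The \emph{number of parameters} is the total number of weights and biases. The network has \emph{binary weights} if all weights are $\pm1$. We say that $\sigma$ quantized networks \emph{universally represent} if, for every $d$, each function $\Qps^d\to\Qps$ equals such a network.

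It is convenient to multiply all inputs, outputs, and parameters by $s$. We call these \emph{integer units} and use them in all proofs. Target functions become maps $X^d\to X$, and the activation function becomes
\[
T:\bbZ\to X,\qquad T(k)\defeq R\bigl(s\,\sigma(R(k)/s)\bigr).
\]
It saturates at both ends:
\begin{equation}\label{eq:sat}
T(k)=T(M)\quad(k\ge M),\qquad T(k)=T(-M)\quad(k\le-M).
\end{equation}
On inputs $h_j\in X$, the output neuron computes
\begin{equation}\label{eq:neuron}
R\Bigl(b+\frac1s\sum_jw_jh_j\Bigr),\qquad b\in\bbZ,\quad w_j\in X,
\end{equation}
and a hidden neuron applies $T$ to such a value. Binary weights correspond to $w_j=\pm s$. A hidden neuron with binary weights therefore computes $T(b+\sum_j\pm h_j)$.

\section{Universal representation via quantized networks}\label{sec:main}

We give a necessary condition in Section~\ref{sec:nec} and show that it is sufficient in Section~\ref{sec:suff}. Sections~\ref{sec:two} and~\ref{sec:binary} concern two-layer networks and binary weights.

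\subsection{Necessary condition for universal representation}\label{sec:nec}
In integer units, the number $g$ from the introduction is
\[
g=\gcd\{T(k)-T(k'):k,k'\in X\}.
\]
It satisfies $0\le g\le2M$, and $g=0$ exactly when $\round{\sigma}$ is constant on $\Qps$.

\begin{condition}\label{cond}
Either $p\ge2$ and $1\le g\le s$, or $p=1$ and $g\ge1$.
\end{condition}

The output of a hidden neuron is constant modulo $g$, and hence so is any integer combination of such outputs. The next lemma says when one residue class can be rounded onto all of $X$. It is proved in Section~\ref{pf:range}.

\begin{lemma}\label{lem:range}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] Condition~\ref{cond} holds.
\item[(ii)] For each $v\in X$ there is $\gamma_v\in g\bbZ$ with $R(\gamma_v/s)=v$ and $|\gamma_v|\le q^2$.
\item[(iii)] There is $c\in\bbZ$ with $R((c+g\bbZ)/s)=X$.
\end{enumerate}
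\end{lemma}

This yields the necessary condition, proved in Section~\ref{pf:nec}.

\begin{theorem}\label{thm:nec}
If $\sigma$ quantized networks represent all functions $\Qps\to\Qps$, then Condition~\ref{cond} holds.
\end{theorem}

To compare with \cite{pph}, let $g_0=\gcd\{T(k):k\in X\}$. In integer units, their necessary condition reads $R(b+g_0\bbZ/s)=X$ for some $b\in\bbZ$. Their sufficient condition consists of the shape assumption and $R(b+g\bbZ/s)=X$ for some $b\in\bbZ$. By Lemma~\ref{lem:range}, the latter requirement is equivalent to Condition~\ref{cond}.

Theorem~\ref{thm:nec} is strictly stronger than their necessary condition. The sign activation function with values $\pm1$ has $g_0=s$ and $g=2s$. It meets their necessary condition, but it is not universal for any $p\ge2$.

\subsection{Sufficient condition for universal representation}\label{sec:suff}

\subsubsection{Implementing gates via quantized networks}
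Suppose $g\ge1$. Let $a$ be the largest element of $X$ with $T(a)\ne T(M)$, and define
\[
\Delta\defeq|T(a)-T(M)|,\qquad \psi(u)\defeq\operatorname{sgn}\bigl(T(a)-T(M)\bigr)\cdot\bigl(T(a+u)-T(M)\bigr)\quad(u\in\bbZ).
\]
By \eqref{eq:sat},
\begin{equation}\label{eq:psi}
\psi(0)=\Delta\ge1,\qquad \psi(u)=0\ \text{ for }u\ge1,\qquad |\psi|\le2M.
\end{equation}
Thus one neuron tests whether a nonnegative integer is zero. We have no control over the sign of $\psi$ at negative arguments. The following gate compensates for this: a large control input $H$ switches it off, whatever the sign of its data input $W$. The proof is in Section~\ref{pf:gate}.

\begin{lemma}\label{lem:gate}
Assume Condition~\ref{cond}, and fix $\gamma_v$ as in Lemma~\ref{lem:range}. For each $v\in X$ there is a function on $\bbZ^2$ of the form
\[
\Gamma_v(H,W)=\sum_{j=1}^{k}\epsilon_j\bigl(T(r_j+H+W)-T(r_j+H)\bigr),\qquad k\le2q^2,\quad \epsilon_j\in\{-1,1\},\quad r_j\in X,
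\]
such that
\[
\Gamma_v(0,\Delta)=\gamma_v,\qquad \Gamma_v(H,0)=0,\qquad \Gamma_v(H,W)=0\ \text{ if }|H|\ge|W|+2M.
\]
\end{lemma}

\subsubsection{The necessary and sufficient condition}
One gate for each point of the domain already gives a three-layer network. Letting each gate serve many points gives the size bound in the next theorem, which is proved in Section~\ref{pf:suff}.

\begin{theorem}\label{thm:suff}
Assume Condition~\ref{cond}. For every $d\in\bbN$, every function $\Qps^d\to\Qps$ is represented by a three-layer $\sigma$ quantized network with $O_p(q^d/d)$ parameters. Its weights are $\pm1$ in the hidden layers and $\pm1/s$ in the last layer.
\end{theorem}

Theorems~\ref{thm:nec} and~\ref{thm:suff} together give our main result.

\begin{corollary}\label{cor:main}
For every $\sigma:\bbR\to\bbR$ and all $p,s\in\bbN$ with $s\le2^p-1$, the following statements are equivalent.
\begin{enumerate}
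\item[(i)] $\sigma$ quantized networks represent all functions $\Qps\to\Qps$.
\item[(ii)] $\sigma$ quantized networks universally represent.
\item[(iii)] Three-layer $\sigma$ quantized networks with $O_p(q^d/d)$ parameters universally represent.
\item[(iv)] Condition~\ref{cond} holds.
\end{enumerate}
\end{corollary}

In particular, it is enough that two distinct values of $\round{\sigma}$ on $\Qps$ differ by at most one. The following test is proved in Section~\ref{pf:lip}.

\begin{lemma}\label{lem:lip}
Let $\alpha<\beta$ be elements of $\Qps$ with $\round{\sigma}(\alpha)\ne\round{\sigma}(\beta)$. If $\sigma$ is $\kappa$-Lipschitz on $[\alpha,\beta]$ for some $\kappa<s$, then Condition~\ref{cond} holds.
\end{lemma}

Taking $[\alpha,\beta]=[0,1]$ shows that $\cos x$ and $e^{-x^2}$ are universal whenever $s\ge2$. The function $|x|$ has $g=1$ and is universal in every format. These cases are outside the scope of \cite{pph}, since no even function satisfies the shape assumption.

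\subsection{Two layers do not always suffice}\label{sec:two}
The depth in Corollary~\ref{cor:main} cannot be lowered, even if the size bound is dropped.

\begin{theorem}\label{thm:two}
Let $p=2$ and $s=3$, and let $\sigma$ be any activation function with $g=3$. Then three-layer $\sigma$ quantized networks universally represent, but no $\sigma$ quantized network with at most two layers represents the function
\[
f^*(\bfx)=\tfrac13\,\ind{3\bfx=(1,2,3,0,1,2,3,0,1,2,3)},\qquad \bfx\in\mathbb{Q}_{2,3}^{11}.
\]
\end{theorem}

Examples with $g=3$ are the binary step $\ind{x\ge0}$ and the continuous function $\min\{1,\max\{0,3x\}\}$. Both are monotone and satisfy the sufficient condition of \cite{pph}. The proof is in Section~\ref{pf:two}.

\subsection{Universal representation with binary weights}\label{sec:binary}
Our constructions use non-binary weights only in the last layer. This leads to the following result, proved in Section~\ref{pf:binary}.

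\begin{theorem}\label{thm:binary}
$\sigma$ quantized networks with binary weights universally represent if and only if $g=1$, or $p=1$ and $g\ge1$. In that case, the depth and size bounds of Theorems~\ref{thm:suff} and~\ref{thm:upper} hold with binary weights. If $p\ge2$, networks with binary weights and at most two layers do not universally represent for any $\sigma$.
\end{theorem}

\section{Discussions}\label{sec:disc}

\subsection{Optimal number of parameters}
We begin with lower bounds that hold for every activation function. They are proved in Section~\ref{pf:lower}.

\begin{theorem}\label{thm:lower}
Let $d\in\bbN$.
\begin{enumerate}
\item[(i)] Networks of any depth with at most $q^d/(d+3)$ parameters represent at most a fraction $q^{-q^d/(d+3)}$ of the functions $\Qps^d\to\Qps$.
\item[(ii)] If networks with at most two layers and at most $P$ parameters represent all these functions, then $P\ge q^d/(5+\log_qd)$.
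\end{enumerate}
\end{theorem}

Hence the order $q^d/d$ in Theorem~\ref{thm:suff} is optimal as $d\to\infty$. Moreover, for \emph{every} format and universal activation function, three is the least depth that attains it. The constant in our proof of Theorem~\ref{thm:suff} grows quickly with $p$. A few more layers remove this dependence, as we prove in Section~\ref{pf:upper}.

\begin{theorem}\label{thm:upper}
Assume Condition~\ref{cond}, and let $f^*:\Qps^d\to\Qps$. If $d\ge30$, then $f^*$ is represented by a five-layer $\sigma$ quantized network with at most
\[
\frac{q^d}{d-2\lceil3\log_qd\rceil-5}+O\Bigl(\frac{q^d}{d^2}\Bigr)
\]
parameters. If $3\le d<30$, then six layers and $O(q^d)$ parameters suffice.
\end{theorem}

\begin{corollary}\label{cor:size}
Suppose that $\sigma$ quantized networks universally represent. Let $P_d$ be the least number such that every function $\Qps^d\to\Qps$ is represented with at most $P_d$ parameters. There is an absolute constant $C$ such that, for all $d\ge3$,
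\[
\frac{q^d}{d+3}<P_d\le\Bigl(1+\frac{C\log d}{d}\Bigr)\frac{q^d}{d}.
\]
\end{corollary}

To first order, the worst-case size thus depends neither on the activation function nor on $s$. By Theorem~\ref{thm:binary}, it is also unchanged by a restriction to binary weights, provided that universality is retained.

\subsection{Comparison with floating-point results}
In floating-point arithmetic, the first layer may be unable to distinguish two inputs. For this reason the correctly rounded cosine is not universal there, and the sufficient condition of \cite{float2} assumes distinguishability. In the fixed-point model this obstruction disappears as soon as $\round{\sigma}$ is nonconstant: by \eqref{eq:psi}, the function $\psi(x-k)$ separates $k$ from every larger input. The only remaining obstruction is the congruence in the last layer.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:range}}\label{pf:range}
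Assume (i). If $p=1$, then $M=s=1$ and we take $\gamma_v=gv$. If $p\ge2$, let $\gamma_v$ be a multiple of $g$ nearest to $sv$. Then $|\gamma_v-sv|$ is zero if $g=s$, and is at most $g/2<s/2$ otherwise. Hence $R(\gamma_v/s)=v$ and $|\gamma_v|\le M^2+M\le q^2$. This proves (ii), and (ii) gives (iii) with $c=0$.

Assume (iii). Clearly $g\ne0$, which settles $p=1$. Let $p\ge2$, so that $M\ge3$. For each of the $2M-1$ integers $v$ with $|v|<M$, choose $U_v\in c+g\bbZ$ with $R(U_v/s)=v$. These integers are distinct and satisfy $|U_v|\le(M-\frac12)s$. Therefore $(2M-2)g\le(2M-1)s$. Since $s\le M<2M-2$, we get
\[
g\le s+\frac{s}{2M-2}<s+1,
\]
and so $g\le s$. \qed

\subsection{Proof of Theorem~\ref{thm:nec}}\label{pf:nec}
Let $f^*:X\to X$ exchange $0$ and $1$ and fix all other elements. It is onto and not monotone. One-layer networks are monotone, so a network representing $f^*$ has a hidden layer. By \eqref{eq:neuron}, $f^*(x)=R(U(x)/s)$, where $U(x)=sb+\sum_jw_jh_j(x)$ and each $h_j(x)$ is a value of $T$. Thus $U(x)\in c+g\bbZ$ for all $x$, with $c=sb+T(0)\sum_jw_j$. As $f^*$ is onto, statement (iii) of Lemma~\ref{lem:range} holds. \qed

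\subsection{Proof of Lemma~\ref{lem:gate}}\label{pf:gate}
For $r\in X$, put $t_r=T(r+\Delta)-T(r)$. Each $t_r$ is a multiple of $g$ with $|t_r|\le2M$. By telescoping and \eqref{eq:sat},
\[
T(M)-T(r)=\sum_{i\ge0:\ r+i\Delta\le M}t_{r+i\Delta}.
\]
Hence the $t_r$ generate $g\bbZ$. Choose a representation $\gamma_v=\sum_{j=1}^k\epsilon_jt_{r_j}$ with $\epsilon_j=\pm1$ and $k$ minimal. No nonempty subsum is zero.

To bound $k$, order the terms greedily. Take a positive term when the current partial sum is below $\gamma_v$, and a negative term when it is above. Such a term exists, because the unused terms add up to the difference. Every partial sum is then within $\max\{|\gamma_v|,2M\}\le q^2$ of $\gamma_v$. The $k+1$ partial sums are distinct integers, so $k\le2q^2$.

Define $\Gamma_v$ with these $\epsilon_j$ and $r_j$. The first two properties are immediate. If $|H|\ge|W|+2M$, then $r_j+H+W$ and $r_j+H$ are both at least $M$ or both at most $-M$. Every summand then vanishes by \eqref{eq:sat}. \qed

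\subsection{Proof of Theorem~\ref{thm:suff}}\label{pf:suff}
We first set up some bookkeeping, which is also used in Section~\ref{pf:upper}. An \emph{$l$-signal of length $k$} is a function $S=b+\sum_{j=1}^k\pm h_j$, where $b\in\bbZ$ and the $h_j$ are outputs of distinct neurons of layer $l$. For $l=0$ they are distinct input coordinates. Then $T(S)$ is a neuron of layer $l+1$ with binary weights and $k+1$ parameters, and $\psi(S)$ is an $(l+1)$-signal of length one.

For $l\ge1$, we realize larger integer coefficients by copies of a neuron. A copy reads the same neurons as the original, so it costs only its own weights and bias. All neurons of the next layer may share the copies.

Fix $f^*:X^d\to X$. Suppose that $l$-signals $H_i,W_i$ and values $v_i\in X$ satisfy
\begin{equation}\label{eq:goal}
\sum_i\Gamma_{v_i}\bigl(H_i(\bfx),W_i(\bfx)\bigr)=\gamma_{f^*(\bfx)}\qquad\text{for all }\bfx\in X^d.
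\end{equation}
The left side is a signed sum of neurons of layer $l+1$. An output neuron \eqref{eq:neuron} with $b=0$ and $w_j=\pm1$ then computes $R(\gamma_{f^*(\bfx)}/s)=f^*(\bfx)$. In the original units its weights are $\pm1/s$. The network has $l+2$ layers. If $H_i$ and $W_i$ have total length $k_i$, then the $i$-th gate contributes $O(q^2(k_i+1))$ parameters to the last two layers. We now establish \eqref{eq:goal} with $l=1$.

\medskip\noindent\textbf{Step 1: additive functions.}
By \eqref{eq:psi}, the integer matrix $(\psi(x-k))_{x,k\in X}$ is triangular with determinant $\Lambda\defeq\Delta^q\ge1$, and its entries are bounded by $2M$. Let $\eta:X\to\{0,1,2,3\}$. By Cramer's rule, $\Lambda\eta$ is an integer combination of the functions $\psi(\,\cdot-k)$, $k\in X$, with coefficients $O_p(1)$.

Call $A(\bfx)=c+\sum_{i=1}^d\eta_i(x_i)$ \emph{additive} if $c\in\bbZ$ and each $\eta_i$ is of this kind. For additive $A$ and $K\in\bbN$, the function $K\Lambda A$ is a $1$-signal of length $O_p(Kd)$. It uses $O_p(K)$ copies of each of the $dq$ \emph{coordinate neurons} $T(a+x_i-k)$.

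\medskip\noindent\textbf{Step 2: single points.}
For $\bfz\in X^d$, let $A_\bfz(\bfx)=\sum_i\ind{x_i\ne z_i}$. Since $4M\ge\Delta+2M$, Lemma~\ref{lem:gate} gives
\begin{equation}\label{eq:point}
\Gamma_{f^*(\bfz)}\bigl(4M\Lambda A_\bfz(\bfx),\Delta\bigr)=\gamma_{f^*(\bfz)}\ind{\bfx=\bfz}.
\end{equation}
This costs $O_p(d)$ parameters, including the first layer. Summing over $\bfz$ proves \eqref{eq:goal} with $O_p(dq^d)$ parameters. So three-layer networks universally represent, and the theorem holds for $d<32M$. From now on, assume $d\ge32M$.

\medskip\noindent\textbf{Step 3: a partition into cells.}
Let $m=\lfloor d/4\rfloor$, and let $n=2^h$, $h\ge0$, be the largest power of two not exceeding $m/(8M)$. Then
\begin{equation}\label{eq:mn}
m+n\le d/2,\qquad 2Mn\le m/4,\qquad d\le8m\le128Mn.
\end{equation}
Split $X$ into the singleton $\{M\}$ and $M$ pairs of consecutive integers. This partitions $X^d$ into boxes $B=B_1\times\cdots\times B_d$. Call a box \emph{large} if at least $d/2$ of its factors are pairs.

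We use the following case of Hoeffding's inequality \cite{hoeffding}: among $d$ independent events of probability at most $1/3$ each, at least $d/2$ occur with probability at most $e^{-d/18}$. A point outside the large boxes has more than $d/2$ coordinates equal to $M$. Since $q\ge3$, there are at most $q^de^{-d/18}$ such points. We treat them by \eqref{eq:point}, at a total cost of $O_p(dq^de^{-d/18})=O_p(q^d/d)$.

For each large box $B$, choose disjoint sets $I,J\subset[d]$ with $|I|=n$ and $|J|=m$ such that $B_i$ is a pair for all $i\in I\cup J$. Identify $\prod_{i\in I}B_i$ with the binary words indexed by $I$, and label the positions bijectively by $\bbF_2^h$. The \emph{syndrome} of a word is the sum of the labels of its nonzero positions. A word of syndrome zero is a \emph{center}. Flipping a position adds its label to the syndrome. Hence every word is at Hamming distance exactly one from exactly one center. It follows that $B$ is partitioned into the \emph{cells}
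\[
C=\{\bfx\in B:\ x_i=z_i\text{ for all }i\notin I\cup J,\ \text{ and }x_i\ne z_i\text{ for exactly one }i\in I\},
\]
where $\bfz$ ranges over the elements of $\prod_{i\notin J}B_i$ for which $\bfz_I$ is a center. Each cell has $n2^m$ points. The additive function
\[
A_C(\bfx)=-1+\sum_{i\in I}\ind{x_i\ne z_i}+2\sum_{i\in I\cup J}\ind{x_i\notin B_i}+2\sum_{i\notin I\cup J}\ind{x_i\ne z_i}
\]
vanishes exactly on $C$. Indeed, it is positive unless the last two sums vanish, and in that case it is zero exactly when the first sum is one.

\medskip\noindent\textbf{Step 4: a data signal for each cell.}
Fix a cell $C$ and a value $v\in X$. For $i\in I\cup J$ and $k\in B_i$, let $\lambda_{i,k}(\bfx)=\pm(x_i-k)$, with the sign chosen so that $\lambda_{i,k}(\bfx)=\ind{x_i\ne k}$ whenever $x_i\in B_i$.

For $\bfy\in\prod_{j\in J}B_j$ and $i\in I$, there is a unique point $\bfx\in C$ with $\bfx_J=\bfy$ and $x_i\ne z_i$. Let $I_\bfy$ be the set of $i\in I$ for which $f^*$ differs from $v$ at this point. Define
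\[
u_\bfy=\sum_{j\in J}\lambda_{j,y_j}+\sum_{i\in I_\bfy}\lambda_{i,z_i},\qquad W_{C,v}=\sum_\bfy\psi(u_\bfy).
\]
Each $u_\bfy$ is a $0$-signal, and different $\bfy$ give different weights on $J$. So $W_{C,v}$ is a $1$-signal of length $2^m$. For $\bfx\in C$ we have $u_\bfy(\bfx)\ge0$, with equality if and only if $\bfx_J=\bfy$ and $f^*(\bfx)=v$. By \eqref{eq:psi},
\begin{equation}\label{eq:oncell}
W_{C,v}(\bfx)=\Delta\,\ind{f^*(\bfx)=v}\qquad(\bfx\in C).
\end{equation}

To switch the gate off cheaply outside $C$, we need $|W_{C,v}|$ to be much smaller than $2^m$ everywhere. Fix any $\bfx\in X^d$ and choose $\bfy$ uniformly at random. If $B_j=\{\beta,\beta+1\}$, then $\lambda_{j,y_j}(\bfx)$ equals $x_j-\beta$ or $\beta+1-x_j$ with equal probability. These $m$ variables are independent, have mean $1/2$, and are bounded by $2M$ in absolute value. Their sum $Y$ has mean $m/2$ and variance at most $4M^2m$. By \eqref{eq:mn},
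\[
u_\bfy(\bfx)\ge Y-2Mn\ge Y-m/4.
\]
So $\psi(u_\bfy(\bfx))\ne0$ forces $Y\le m/4$. By Chebyshev's inequality, this has probability at most $64M^2/m$. Therefore
\[
|W_{C,v}(\bfx)|\le128M^3\,2^m/m\qquad(\bfx\in X^d).
\]
Put $K=\lceil128M^32^m/m\rceil+2M=O_p(2^m/d)$. Outside $C$ we have $|K\Lambda A_C|\ge K\ge|W_{C,v}|+2M$. Lemma~\ref{lem:gate} and \eqref{eq:oncell} now give
\begin{equation}\label{eq:cell}
\Gamma_v\bigl(K\Lambda A_C(\bfx),W_{C,v}(\bfx)\bigr)=\gamma_v\,\ind{\bfx\in C,\ f^*(\bfx)=v}\qquad(\bfx\in X^d).
\end{equation}
Summing \eqref{eq:cell} over all $C$ and $v$, and adding \eqref{eq:point} for the points outside the large boxes, proves \eqref{eq:goal}.

\medskip\noindent\textbf{Step 5: counting parameters.}
There are at most $q^d/(n2^m)$ cells, each with $q$ gates \eqref{eq:cell}. Each gate contributes $O_p(Kd+2^m)=O_p(2^m)$ parameters to the last two layers. The total is $O_p(q^d/n)=O_p(q^d/d)$.

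The first layer is shared by these gates. The copies of the coordinate neurons cost $O_p(Kd)=O_p(2^{d/4})$. Each of the other neurons $T(a+u_\bfy)$ has the form $T(b+\bfw\cdot\bfx)$, where $|b|\le Md$ and $\bfw\in\{-1,0,1\}^d$ has at least $d/2$ zeros. We need each such neuron only once. By Hoeffding's inequality, there are at most $3^de^{-d/18}$ choices of $\bfw$. These neurons therefore cost at most
\[
(d+1)(2Md+1)\,3^de^{-d/18}=O_p(q^d/d)
\]
parameters. \qed

\subsection{Proof of Lemma~\ref{lem:lip}}\label{pf:lip}
There is an integer $k$ with $s\alpha\le k<s\beta$ and $T(k)\ne T(k+1)$. The numbers $s\sigma(k/s)$ and $s\sigma((k+1)/s)$ differ by at most $\kappa$. Since $|R(t)-R(t')|\le|t-t'|+1$ for all real $t,t'$, we obtain $1\le g\le|T(k+1)-T(k)|\le\kappa+1<s+1$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{pf:two}
The first claim follows from Theorem~\ref{thm:suff}. For the second, we have $X=\{-3,\dots,3\}$, and the target in integer units is $\ind{\bfx=\bfz}$ with $\bfz=(1,2,3,0,1,2,3,0,1,2,3)$. It is not monotone in $x_1$, so no one-layer network represents it.

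\medskip\noindent\textbf{Step 1: reduction to a congruence.}
For $u\in\bbZ$, let $\nu(u)$ be the integer nearest to $u/3$. There are no ties, and $\nu(u)=k$ exactly when $u\in\{3k-1,3k,3k+1\}$. A neuron of the first layer computes $T(b+\nu(\bfw\cdot\bfx))$ with $\bfw\in X^{11}$. Since $g=3$, we can write $T=T(0)+3T_1$ with $T_1$ integer-valued. By \eqref{eq:neuron}, a two-layer network therefore computes $R(F(\bfx))$, where
\[
F(\bfx)=\nu(c)+\sum_jw_j'\,T_1\bigl(b_j+\nu(\bfw_j\cdot\bfx)\bigr)
\]
for some integers $c,w_j',b_j$ and vectors $\bfw_j\in X^{11}$. As $F$ is integer-valued, $R(F(\bfx))\in\{0,1\}$ implies $F(\bfx)=R(F(\bfx))$.

We will construct $\mu:X^{11}\to\bbF_3$ with $\mu(\bfz)=1$ and
\begin{equation}\label{eq:annihilate}
\sum_{\bfx:\ \nu(\bfw\cdot\bfx)=k}\mu(\bfx)=0\qquad\text{for all }\bfw\in X^{11},\ k\in\bbZ.
\end{equation}
The case $\bfw=\mathbf 0$ covers constant functions. Thus $\sum_\bfx\mu(\bfx)F(\bfx)=0$ in $\bbF_3$ for every $F$ as above, which excludes $F(\bfx)=\ind{\bfx=\bfz}$.

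\medskip\noindent\textbf{Step 2: construction of $\mu$.}
Over $\bbF_3$, consider the Vandermonde products
\[
V_n(\xi_1,\dots,\xi_n)=\prod_{1\le i<j\le n}\bigl(\xi_j+\xi_j^{-1}-\xi_i-\xi_i^{-1}\bigr)
\]
and the Laurent polynomial
\[
\Phi(\xi_1,\dots,\xi_{11})=V_3(\xi_1,\xi_2,\xi_3)\,V_4(\xi_4,\dots,\xi_7)\,V_4(\xi_8,\dots,\xi_{11})\prod_{i=1}^3(\xi_i-\xi_i^{-1}).
\]
Every exponent in $\Phi$ lies between $-3$ and $3$. Let $\mu(\bfx)$ be the coefficient of $\xi_1^{x_1}\cdots\xi_{11}^{x_{11}}$. Taking the highest power of $\xi_{11}$, then of $\xi_{10}$, and so on, shows that $\mu(\bfz)=1$.

\medskip\noindent\textbf{Step 3: verification of \eqref{eq:annihilate}.}
The sum in \eqref{eq:annihilate} is the coefficient of $t^{3k}$ in
\begin{equation}\label{eq:laurent}
(t^{-1}+1+t)\,\Phi(t^{w_1},\dots,t^{w_{11}}).
\end{equation}
This polynomial vanishes unless $(|w_1|,|w_2|,|w_3|)$ is a permutation of $(1,2,3)$ and both $(|w_4|,\dots,|w_7|)$ and $(|w_8|,\dots,|w_{11}|)$ are permutations of $(0,1,2,3)$. Suppose this is the case, and put $V=V_3(t,t^2,t^3)$. Then
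\[
V_4(1,t,t^2,t^3)=V\prod_{j=1}^3t^{-j}(t^j-1)^2,
\]
and consequently
\[
\Phi(t^{w_1},\dots,t^{w_{11}})=\pm V^3\,t^{-18}\prod_{j=1}^3(t^j+1)(t^j-1)^5.
\]
In characteristic three, every cube lies in the subring $\mathcal R=\bbF_3[t^3,t^{-3}]$. Hence $V^3$, $t^{-18}$, and the factor with $j=3$ lie in $\mathcal R$. Also $t^{-1}+1+t=t^{-1}(t-1)^2$. The remaining factors of \eqref{eq:laurent} multiply to
\[
t^{-1}(t-1)^2\,(t+1)(t-1)^5\,(t^2+1)(t^2-1)^5=(t+t^{-1})(t-1)^{12}(t+1)^6.
\]
So \eqref{eq:laurent} belongs to $(t+t^{-1})\mathcal R$, and none of its exponents is divisible by three. This proves \eqref{eq:annihilate}. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}\label{pf:binary}
With binary weights, the output neuron computes $R(b+\sum_j\pm h_j)$. This is \eqref{eq:neuron} with $w_j=\pm1$ and the divisor $s$ replaced by $1$. The proof of Lemma~\ref{lem:range} applies to any divisor in $[M]$, with $T$ and $g$ unchanged. For the divisor $1$, Condition~\ref{cond} becomes the stated criterion. Necessity now follows as in Section~\ref{pf:nec}. For sufficiency, choose the $\gamma_v$ with $R(\gamma_v)=v$ and use binary output weights in \eqref{eq:goal}. The hidden layers in Sections~\ref{pf:suff} and~\ref{pf:upper} already have binary weights, so the same bounds hold.

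For the last claim, let $p\ge2$ and $d=2$, and consider the target $\ind{\bfx=(1,0)}$. It is not monotone in $x_1$, so one layer does not suffice. A two-layer network with binary weights computes $R(F(\bfx))$, where $F$ is a sum of integer-valued functions of the linear forms $\bfw\cdot\bfx$, $\bfw\in\{-1,0,1\}^2$. If it represents the target, then $F$ equals the target, because $M\ge3$.

Let $\mu(\bfx)\in\bbZ$ be the coefficient of $\xi_1^{x_1}\xi_2^{x_2}$ in
\[
(\xi_1-1)(\xi_2-1)(\xi_1\xi_2-1)(\xi_1-\xi_2).
\]
This is the standard switching component for four directions \cite{hajdu}. It is supported in $\{0,1,2,3\}^2\subset X^2$, and $\mu(1,0)=-1$. The polynomial vanishes at $(t^{w_1},t^{w_2})$ for every $\bfw\in\{-1,0,1\}^2$, so $\mu$ sums to zero on every level set of $\bfw\cdot\bfx$. Thus $\sum_\bfx\mu(\bfx)F(\bfx)=0$, whereas the target gives $-1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
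For a neuron with at most $k$ connections, the sum in \eqref{eq:neuron} is at most $kM^2$ in absolute value. Truncating its bias to $|b|\le M+kM^2$ does not change its output. This leaves $q+2kM^2$ possible biases.

\medskip\noindent\textbf{Part (i).}
Let $P=\lfloor q^d/(d+3)\rfloor$. Given a network with at most $P$ parameters, number its inputs and neurons layer by layer. For each neuron in turn, write one symbol (source, weight) for each connection, followed by one symbol for its bias. Pad the word with blanks to length $P$. The word determines the represented function. Since $d\le q^d/3$ and $P\le q^d/4$, the number of possible symbols is at most
\[
(d+P)q+(q+2PM^2)+1\le q^{d+1}+q+\tfrac18q^{d+2}+1\le q^{d+2}.
\]
So at most $q^{(d+2)P}\le q^{q^d}q^{-q^d/(d+3)}$ of the $q^{q^d}$ functions are represented.

\medskip\noindent\textbf{Part (ii).}
For each hidden neuron of a two-layer network, write its connections as above. Follow them by one symbol containing its bias and its outgoing weight, taken to be zero if absent. For a one-layer network, write only its connections. Pad the word to length $P$. The number of possible symbols is at most
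\[
dq+(q+2dM^2)q+1\le dq^3.
\]
The word and the output bias determine the function, and the output bias has at most $q+2PM^2\le q^{2P}$ values. Hence $(dq^5)^P\ge q^{q^d}$, which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
We use the bookkeeping of Section~\ref{pf:suff}. The matrix inversion in Step~1 there may produce coefficients exponential in $q$. We replace it by an autocorrelation.

\begin{lemma}\label{lem:phi}
If $g\ge1$, there are integers $b$ and $c_j$ with $|c_j|\le4M$ such that
\[
\varphi(u)=b+\sum_{j\in X}c_jT(u+j)
\]
satisfies $\varphi(0)=0$ and $\varphi(u)\ge1$ for all integers $u\ne0$.
\end{lemma}

\begin{proof}
Let $D(j)=T(j+1)-T(j)$. This function is nonzero, bounded by $2M$, and supported in $\{-M,\dots,M-1\}$. Put
\begin{align*}
\varphi(u)&=\frac12\sum_{j\in\bbZ}\bigl(D(j+u)-D(j)\bigr)^2=\sum_jD(j)^2-\sum_jD(j)D(j+u)\\
&=\sum_jD(j)^2+\sum_{j\in X}\bigl(D(j)-D(j-1)\bigr)T(u+j).
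\end{align*}
The last expression has the required form and is an integer. The first vanishes at $u=0$. It is positive for $u\ne0$, since a nonzero function of finite support is not periodic.
\end{proof}

In both cases below, layer~1 consists of $4M$ copies of $T(x_i+j)$ for each $i\in[d]$ and $|j|\le2M$. It has $O(dq^2)$ parameters. Every $\varphi(x_i-k)$ with $k\in X$ is then a $1$-signal of length $O(q^2)$.

\medskip\noindent\textbf{Case $d\ge30$.}
Let
\[
\ell=\lceil3\log_qd\rceil,\qquad m=\ell+2,\qquad n=d-2\ell-5.
\]
Then $n\ge d-6\log_3d-7\ge1$, and in particular $m<d$. Write $\bfx=(\bfx',\bfx'')\in X^{d-m}\times X^m$. Partition $X^m$ into $N=\lceil q^m/n\rceil$ strips $Y_1,\dots,Y_N$, each with at most $n$ points.

\emph{Layer 2.} For $\bfu\in X^{d-m}$ and $\bfy\in X^m$, form the $2$-signals
\[
E_\bfu=\psi\Bigl(\sum_i\varphi(x_i'-u_i)\Bigr)=\Delta\,\ind{\bfx'=\bfu},\qquad
E'_\bfy=\psi\Bigl(\sum_i\varphi(x_i''-y_i)\Bigr)=\Delta\,\ind{\bfx''=\bfy}.
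\]
Each has length one. This layer has $O(dq^2(q^{d-m}+q^m))$ parameters.

\emph{Layer 3.} For $j\in[N]$ and $\omega:Y_j\to X$, let $U_{j,\omega}$ be the set of $\bfu\in X^{d-m}$ such that $f^*(\bfu,\cdot)$ agrees with $\omega$ on $Y_j$. Form the $3$-signals
\[
Z_{j,\omega}=\Delta-\psi\Bigl(\sum_{\bfu\in U_{j,\omega}}E_\bfu\Bigr)=\Delta\,\ind{\bfx'\in U_{j,\omega}},\qquad
H_\bfy=4M\psi(E'_\bfy)=4M\Delta\,\ind{\bfx''\ne\bfy}.
\]
For each $j$, the sets $U_{j,\omega}$ partition $X^{d-m}$. So the neurons for the $Z_{j,\omega}$ have
\[
Nq^{d-m}\le q^d/n+q^{d-m}
\]
weights in total, and at most $q^{m+n}$ biases. Each $H_\bfy$ uses $4M$ copies of one neuron, and these cost $O(q^{m+1})$ in total.

\emph{Layers 4 and 5.} For $\bfy\in Y_j$ and $v\in X$, the $3$-signal
\[
W_{\bfy,v}=\sum_{\omega:\ \omega(\bfy)=v}Z_{j,\omega}=\Delta\,\ind{f^*(\bfx',\bfy)=v}
\]
has length at most $q^n$. Since $4M\Delta\ge\Delta+2M$, Lemma~\ref{lem:gate} gives
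\[
\sum_{\bfy\in X^m}\sum_{v\in X}\Gamma_v(H_\bfy,W_{\bfy,v})=\gamma_{f^*(\bfx)}.
\]
This is \eqref{eq:goal} with $l=3$. The $q^{m+1}$ gates cost $O(q^{m+n+3})$ parameters.

We have $d-m+2=m+n+3=d-\ell$ and $q^\ell\ge d^3$. The total number of parameters is therefore at most
\[
\frac{q^d}{n}+O\bigl(dq^{d-m+2}+dq^{m+2}+q^{m+n+3}\bigr)=\frac{q^d}{n}+O\bigl(dq^{d-\ell}\bigr)=\frac{q^d}{n}+O\Bigl(\frac{q^d}{d^2}\Bigr).
\]

\medskip\noindent\textbf{Case $3\le d<30$.}
In layers 2, 3, and 4, respectively, form
\begin{align*}
G_{i,k}&=\Delta-\psi\bigl(\varphi(x_i-k)\bigr)=\Delta\,\ind{x_i\ne k}&&(i\in[d],\ k\in X),\\
E_\bfz&=\psi\Bigl(\sum_iG_{i,z_i}\Bigr)=\Delta\,\ind{\bfx=\bfz}&&(\bfz\in X^d),\\
W_v&=\Delta-\psi\Bigl(\sum_{\bfz:\ f^*(\bfz)=v}E_\bfz\Bigr)=\Delta\,\ind{f^*(\bfx)=v}&&(v\in X).
\end{align*}
These layers cost $O(dq^3)$, $O(dq^d)$, and $O(q^d)$ parameters. Then $\sum_v\Gamma_v(0,W_v)=\gamma_{f^*(\bfx)}$ is \eqref{eq:goal} with $l=4$, and the gates cost $O(q^3)$. As $3\le d<30$, the total is $O(q^d)$. \qed

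\section{Conclusion}\label{sec:conc}
In a given fixed-point format, a single integer $g$ decides whether quantized networks with a given activation function are universal. When they are, three layers suffice, this depth is optimal in general, and the worst-case number of parameters is asymptotic to $q^d/d$. We have not classified the formats and activation functions for which two layers of unlimited size suffice with general weights. We have also not determined the best constant in the size bound at depths three and four.

\end{document}
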